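# Directional regularity beyond a change of basis: a polynomial normal form for non-stationary functional data

Claude

*Autonomous unpublished manuscript*

## Abstract

For a process with stationary increments, the directions of high regularity form linear subspaces, and a change of basis turns them into faster rates. We determine what replaces this picture when the directions move with the location, without assuming that they move smoothly. The structural results hold at Baire-generic points of any mean-square continuous process whose regularity exponents along the axes exist and are positive. In dimension three the classification is complete. Either the regularities are arranged along a line inside a plane, or there is a plane with two exceptional lines, and the regularity in the rest of the plane is exactly twice the minimal one. In any dimension, under an additional lower bound on the increments, a polynomial change of variables makes the process anisotropic along the axes, so the exceptional directions form algebraic cones. Under uniform upper and lower bounds with exponents $h_1\le\dots\le h_d\le1$, and Gaussian noise, an adaptive estimator with polynomial windows attains the anisotropic minimax rate up to logarithms, even from one surface. For $h_d<1$, smoothing over convex windows does so if and only if $1/h_1\le 1/h_{d-1}+1/h_d$.

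## 1 Introduction

### 1.1 Motivation

Rates of convergence in functional data analysis are governed by the regularity of the underlying process (Cai and Yuan (2011), Golovkine et al. (2022)). On a $d$-dimensional domain, the benchmark is anisotropic regression (Hoffmann and Lepski (2002)). A function with Hölder exponents $h_1,\dots,h_d$ along the axes can be recovered from $M$ noisy values with squared error of order

$$M^{-2/(2+Q)},\qquad Q=\sum_{j=1}^d\frac1{h_j}.\tag{1}$$

Kassi and Wang (2024) observed that the axes are rarely the right directions. They attach a regularity $H_v$ to each direction $v$, and show that in the plane it is constant except on one line. Locating that line and changing basis then recovers (1). Their method treats constant regularities and a constant direction, and they suggest a local study for the general case.

With stationary increments, the same reasoning works in any dimension. By the triangle inequality, $\{v:H_v\ge\gamma\}$ is the unit sphere of a subspace. The regularity therefore takes at most $d$ values, arranged along a flag (Davies and Hall (1999), Bonami and Estrade (2003)).

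Without stationarity this fails as soon as $d=3$. Let $B_1,B_2,B_3$ be independent fractional Brownian motions with Hurst indices satisfying $2h_1<h_2\le h_3$, and set

$$X(t)=B_1(t_1-t_2t_3)+B_2(t_2)+B_3(t_3).\tag{2}$$

If $t_3$ is time, this is a film of an anisotropic surface whose smooth direction turns. We have

$$\mathbb E\{X(t+\Delta v)-X(t)\}^2=\left|\Delta(v_1-t_3v_2-t_2v_3)-\Delta^2v_2v_3\right|^{2h_1}+|\Delta v_2|^{2h_2}+|\Delta v_3|^{2h_3}.$$

The regularity is $h_1$ outside the plane $v_1=t_3v_2+t_2v_3$. Inside that plane it is $2h_1$, except on two lines where it is $h_2$ and $h_3$. So there can be four values, and no basis describes them.

This raises two questions. What can the directional regularity of a general process look like, and what should replace the change of basis?

### 1.2 Results and earlier work

We prove that directional regularity is rigid, although nothing is assumed about the differentiability of the directions.

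- In dimension three, at generic points, example (2) displays the only possible alternative to a flag (Theorem 2).
- In any dimension, under a lower bound on the increments, the process has a polynomial normal form at generic points. Up to the level $h_2$, the lower bound is not needed (Theorem 1).
- Under uniform two-sided bounds, the normal form describes the geometry by finitely many coefficients per window. The rate (1) is then attainable up to logarithms without replication (Theorem 3).
- In the same setting, with $h_d<1$, smoothing after a local change of basis suffices exactly when $1/h_1\le 1/h_{d-1}+1/h_d$ (Theorem 4). This always holds in the plane.

Kassi et al. (2023) study bivariate processes obtained by smooth deformations. Unknown but fixed orientations are treated by Goldenshluger and Lepski (2009), Lepski and Rebelles (2020) and Serdyukova (2026). Curved windows in the plane appear in Le Pennec and Mallat (2005).

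Our main tool, Proposition 1, is analogous to the ball–box theorem of Nagel et al. (1985), and its coordinates resemble the privileged coordinates of Bellaïche (1996). Those results, and their low-regularity versions such as Karmanova and Vodopyanov (2009), rely on Lie brackets. Our direction fields have no brackets, and the rigidity comes from the straightness of the lines. The proof combines the iteration of Campanato (1964) with interpolation along transversal curves, an idea used by Journé (1988). Theorem 2 is a metric counterpart of the classical fact that a non-planar doubly ruled surface is a quadric.

## 2 Methodology

### 2.1 Data setting

Let $X$ be a square-integrable process on an open set $\mathcal T\subset\mathbb R^d$, $d\ge2$, continuous in quadratic mean. Put

$$\rho(s,t)=\left[\mathbb E\{X(s)-X(t)\}^2\right]^{1/2}.$$

For the statistical results, $\mathcal T=\mathbb R^d$ and we observe

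$$Y^{(n)}(t_m)=X^{(n)}(t_m)+\sigma\epsilon_{nm},\qquad 1\le n\le N,\quad 1\le m\le M.$$

The $X^{(n)}$ are independent copies of $X$, and the points $t_m\in[0,1]^d$ form a common design. The $\epsilon_{nm}$ are independent standard normal variables, independent of the rest, and $\sigma>0$ is known. The risk is

$$\mathcal R(\widehat X)=\frac1{NM}\sum_{n,m}\mathbb E\{\widehat X^{(n)}(t_m)-X^{(n)}(t_m)\}^2 .$$

By *uniform design* we mean independent uniform points $t_m$, independent of the rest, over which the risk is also averaged.

### 2.2 Problem formulation

**Definition 1.** *The regularity of $X$ at $t$ along a unit vector $v$ is*

$$H_v(t)=\sup\{\gamma\in[0,1]:\ \rho(t,t+\Delta v)=O(|\Delta|^\gamma)\text{ as }\Delta\to0\}.$$

*The successive regularities $h_1\le\dots\le h_d$ at $t$ are*

$$h_j=\sup\Big\{\min_{i\ge j}H_{v_i}(t):\ v_j,\dots,v_d\text{ linearly independent}\Big\}.$$

Kassi and Wang (2024) centre the increment at $t$. We anchor it at $t$, because this is the increment that enters the bias of a smoother. The two choices agree for stationary increments, but not in general.

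The definition gives

$$\dim\operatorname{span}\{v:H_v(t)>h_j\}\le d-j.\tag{3}$$

Also, for each $\tau>0$ there is a basis with $H_{v_j}(t)>h_j-\tau$ for all $j$: choose $v_d$ first, then $v_{d-1}$, and so on.

At a single point, $v\mapsto H_v(t)$ can be very irregular. Structure appears at points where the pointwise bounds persist nearby. Let $e_1,\dots,e_d$ be the canonical basis.

**Definition 2.** *A point $t$ is stable if the following hold.*

- **(S1)** *If $0<\gamma<H_v(t)$ and $\eta>0$, there is $r>0$ such that every $x\in B(t,r)$ has a unit vector $v'$ with $|v'-v|\le\eta$ and $\rho(x,x+\Delta v')\le|\Delta|^\gamma$ for $|\Delta|\le r$.*
- **(S2)** *Each $H_{e_i}(t)$ is positive. If $H_{e_i}(t)<\gamma<1$, there is $r>0$ such that $\rho(x,x+\Delta e_i)\ge|\Delta|^\gamma$ for $x\in B(t,r)$ and $|\Delta|\le r$.*

**Lemma 1.** *Suppose that for every $t\in\mathcal T$ and every $i$, the limit*

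$$\lim_{\Delta\downarrow0}\frac{\log\rho(t-\Delta e_i/2,\ t+\Delta e_i/2)}{\log\Delta}$$

*exists in $(0,\infty]$. Then the stable points contain a dense $G_\delta$ subset of $\mathcal T$.*

The hypothesis follows from the power law postulated by Kassi and Wang (2024), with a positive constant, along the axes only.

**Definition 3.** *The process has rough chords at $t$ if the following holds for every $\gamma>0$ and every subspace $E$ that meets $\operatorname{span}\{v:H_v(t)\ge\gamma\}$ only at $0$. For all $s,s'$ close enough to $t$ with $s-s'\in E$, we have $\rho(s,s')\ge|s-s'|^\gamma$.*

This condition excludes smoothness along curved paths that straight lines do not detect. Example (2) satisfies it.

For $0<h_1\le\dots\le h_d\le1$, write

$$w_j=1/h_j,\qquad \|y\|_h=\max_j|y_j|^{h_j}.$$

The *weight* of a monomial $y^\alpha$ is $w\cdot\alpha$.

**Definition 4.** *Let $x$ be the coordinates of $s-t$ in some basis. An $h$-chart at $t$ is a map $s\mapsto z(s)$ of the form*

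$$z_j=x_j-p_j\big((z_l)_{l:\,h_l>h_j}\big),$$

*where $p_j$ is a polynomial with $p_j(0)=0$ whose monomials have weight less than $w_j$.*

A chart is a bijection of $\mathbb R^d$ with polynomial inverse, and $x\mapsto z$ preserves volume. By downward induction on $j$, $\deg z_j\le h_d/h_j$. A change of basis is the case where all $p_j$ vanish.

For the rates we need uniform bounds. We allow the smooth paths to be polynomial arcs of degree $D$, so that $D=1$ corresponds to directional regularity.

**Definition 5.** *Let $L\ge1$, and let $\omega$ be any modulus of continuity. The class $\mathcal P(h,D,L,\omega)$ consists of the processes with the following property. There are vector fields $u_1,\dots,u_d$ on $[-1,2]^d$ with modulus $\omega$, such that the matrix $U(t)=(u_1(t),\dots,u_d(t))$ and its inverse have norm at most $L$. Moreover, for all $t\in[-1,2]^d$ and all $j$:*

1. *some polynomial arc $c$ of degree at most $D$, with $c(0)=t$, satisfies $|c'(\Delta)-u_j(t)|\le L|\Delta|$ and $\rho(t,c(\Delta))\le L|\Delta|^{h_j}$ for $|\Delta|\le1/L$;*
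2. *$\rho(s,s')\ge|s-s'|^{h_j}/L$ whenever $s,s'\in B(t,1/L)$ and $s-s'\in\operatorname{span}(u_1(t),\dots,u_j(t))$.*

The fields need not be differentiable, integrable or orthogonal, and $X$ need not be Gaussian.

### 2.3 Estimators

A *window of degree $k$* is a set $\{s:|P_i(s)|\le1,\ 1\le i\le d\}$, where the $P_i$ are polynomials of degree at most $k$.

Consider a list of $K$ such windows that covers the design. Assign each design point to the first window containing it, and fit each surface by its mean on each resulting cell. Let $\widehat X$ be the fit that minimises, over $k\ge1$, $K\ge1$ and all lists,

$$\sum_{n,m}\{Y^{(n)}(t_m)-\widehat X^{(n)}(t_m)\}^2+8\sigma^2K\{N+3d\,\nu_k\log(M+1)\},\qquad \nu_k=\binom{k+d}{d}.\tag{4}$$

This estimator uses neither the regularities nor the directions.

We compare it with *convex-window smoothers* $\sum_{m'}\pi_{mm'}Y^{(n)}(t_{m'})$, which describe local averaging after a location-dependent change of basis. The weights depend on the design but not on the responses, and they sum to one. They are supported on a convex set $W(t_m)\ni t_m$ and satisfy $|\pi_{mm'}|\le\Gamma/n_m$. Here $n_m$ is the number of design points in $W(t_m)$, and $\Gamma\ge1$ is fixed. The map $t\mapsto W(t)$ is non-random. Both this map and the weights may depend on $M$ and on the law of $X$.

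## 3 Theoretical Properties

### 3.1 Structure of the directional regularity

**Theorem 1.** *Let $t$ be a stable point with successive regularities $h$. Then $h_1>0$, and $H_v(t)\ge h_1$ for all $v$.*

*(a) If $X$ has rough chords at $t$, there is an $h$-chart $z$ at $t$ such that*

$$\lim_{s\to t}\frac{\log\rho(t,s)}{\log\|z(s)\|_h}=1.$$

*(b) Without that assumption, the same holds with $\rho(t,s)$ replaced by $\rho(t,s)+|s-t|^{h_2}$, and $h$ replaced by $(h_1,h_2,\dots,h_2)$.*

Let $o_j(v)$ be the order of vanishing at $0$ of the polynomial $\Delta\mapsto z_j(t+\Delta v)$. The condition $o_j(v)>k$ says that the homogeneous parts of $z_j$ of degree at most $k$ vanish at $v$. Restricting Theorem 1 to lines therefore gives the following.

**Corollary 1.** *At a stable point with rough chords,*

$$H_v(t)=\min_j h_j\,o_j(v).$$

*Thus $H_v(t)$ takes finitely many values, each an integer multiple of some $h_j$. Each set $\{v:H_v(t)\ge\gamma\}$ is cut out by homogeneous polynomials.*

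*At any stable point, the chart of Theorem 1(b) gives*

$$\min\{H_v(t),h_2\}=\min\{h_1o_1(v),h_2\}.\tag{5}$$

*So all values below $h_2$ are multiples of $h_1$, and the sets above are algebraic for $\gamma\le h_2$.*

Multiples beyond two occur. Take $B_1(t_1-t_2t_3t_4)+\sum_{j=2}^4B_j(t_j)$ with $3h_1<h_2\le h_3\le h_4$. At $(0,1,1,1)$, its regularity along $(3,2,2,-1)$ is $3h_1$.

For $d=2$, Theorem 1 and (3) give the dichotomy of Kassi and Wang (2024) at every stable point. For $d=3$ we obtain a complete description, again without assuming rough chords.

**Theorem 2.** *Let $d=3$, and let $t$ be stable. Exactly one of the following holds.*

- **Flag.** *There is a line $\mathcal L$ in a plane $P$ such that $H_v(t)$ equals $h_1$ off $P$, $h_2$ on $P\setminus\mathcal L$, and $h_3$ on $\mathcal L$.*
- **Saddle.** *We have $2h_1<h_2$, and there are two distinct lines $\mathcal L_2,\mathcal L_3$ in a plane $P$ such that $H_v(t)$ equals $h_1$ off $P$, $2h_1$ on $P\setminus(\mathcal L_2\cup\mathcal L_3)$, $h_2$ on $\mathcal L_2$, and $h_3$ on $\mathcal L_3$.*

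*Conversely, for every $0<h_1\le h_2\le h_3<1$, each applicable case occurs at every point of a Gaussian process whose points are all stable.*

### 3.2 Rates of convergence

Write $\mathcal P=\mathcal P(h,D,L,\omega)$, and let $Q$ be as in (1). The constants below do not depend on $N$, $M$ or the design.

**Theorem 3.** *There are $C$, $\kappa$ and $M_0$ such that, for every $N\ge1$ and every design with $M\ge M_0$, the estimator (4) satisfies*

$$\sup_{\mathcal P}\mathcal R(\widehat X)\le C(\log M)^\kappa M^{-2/(2+Q)}.$$

*If $h_d<1$ and $L$ is large enough, then under the uniform design every estimator has maximal risk at least $cM^{-2/(2+Q)}$, for some $c>0$ and all $N$.*

**Theorem 4.** *Let $D=1$.*

*(a) Suppose that $1/h_1\le1/h_{d-1}+1/h_d$. Then averaging over parallelepipeds with edges along $u_1(t),\dots,u_d(t)$ satisfies the upper bound of Theorem 3.*

*(b) Suppose that $1/h_1>1/h_{d-1}+1/h_d$, that $h_d<1$, that $L$ is large enough, and that $\omega(\delta)\ge\delta$. Then $\mathcal P$ contains a Gaussian process for which, under the uniform design, every convex-window smoother has risk at least*

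$$cM^{-2/(2+Q')},\qquad Q'=Q+\frac1{h_1}-\frac1{h_{d-1}}-\frac1{h_d}>Q.$$

*The constant $c>0$ depends only on $h$, $\sigma$ and $\Gamma$.*

For example, take $h=(1/5,2/3,2/3)$. Polynomial windows give $M^{-1/5}$ up to logarithms. Convex windows cannot improve on $M^{-1/6}$, even when the law of $X$ is known.

### 3.3 Limitations

Lemma 1 gives genericity in the sense of Baire, not of Lebesgue measure. For $d\ge4$, we do not know whether the algebraic description above the level $h_2$ holds without rough chords. We do not claim that the logarithms are necessary, or that (4) can be minimised in polynomial time.

## 4 Proofs

### 4.1 Stable points and steering

*Proof of Lemma 1.* Take an integer $n\ge1$ and a rational $\gamma>0$. Take also a closed cap $W$ from a countable family whose interiors form a base for the topology of the sphere. Among the points $t$ with $B(t,2/n)\subset\mathcal T$, consider the sets defined by each of these conditions:

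- some $v\in W$ satisfies $\rho(t,t+\Delta v)\le|\Delta|^\gamma$ for all $|\Delta|\le1/n$;
- $\rho(t-\Delta e_i/2,t+\Delta e_i/2)\le\Delta^\gamma$ for all $0\le\Delta\le1/n$;
- $\rho(t-\Delta e_i/2,t+\Delta e_i/2)\ge\Delta^\gamma$ for all $0\le\Delta\le1/n$.

These countably many sets are closed, so their boundaries are nowhere dense. Let $t$ lie outside all the boundaries. Then $t$ is interior to each of the sets that contains it.

The first family gives (S1). Let $k_i$ be the limit in the hypothesis at $t$. The other two families bound the centred increments uniformly near $t$, from above for any exponent below $k_i$ and from below for any exponent above $k_i$. An increment anchored at $x$ is centred at $x+\Delta e_i/2$. Hence $H_{e_i}(t)=\min(k_i,1)$, and (S2) holds. ∎

The next lemma is the classical greedy relaxation method. Put $q=1-1/(4d)$.

**Lemma 2 (steering).** *Let $\zeta$ be a continuous map into $\mathbb R^k$, with $k\le d$. Suppose that at each point $x$ visited below there are moves $\Phi_i(x,s)$, $i\le k$, satisfying $|\Phi_i(x,s)-x|\le C|s|$ and*

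$$|\zeta(\Phi_i(x,s))-\zeta(x)-se_i|\le|s|/(4d).$$

*Given $x^0$ and a target $y$, set $x^{n+1}=\Phi_i(x^n,s_n)$, where $s_n=y_i-\zeta_i(x^n)$ is a coordinate of $y-\zeta(x^n)$ of largest modulus. Then*

$$|s_n|\le|y-\zeta(x^n)|\le q^n|y-\zeta(x^0)|,$$

*and $x^n$ converges to a point where $\zeta=y$.*

*Proof.* Removing the largest coordinate multiplies the norm of a vector by at most $\sqrt{1-1/k}\le1-1/(2d)$. The error in the move adds at most $1/(4d)$ to this factor. The steps are therefore summable. ∎

### 4.2 A ball–box theorem without brackets

**Proposition 1.** *Given $0<h_1\le\dots\le h_d\le1$ and $D\ge1$, there are $\eta,\tau_0,\kappa>0$ with the following property.*

*Let $L\ge1$, $\tau\in[0,\tau_0]$ and $\Omega=B(0,1/L)$. Let $\rho$ be a continuous pseudometric on $B(0,3/L)$ satisfying:*

- **(P1)** *For every $x\in\Omega$ and every $i$, there is a polynomial arc $c_{x,i}$ of degree at most $D$ with $c_{x,i}(0)=x$ such that, for $|s|\le1/L$,*
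$$|c_{x,i}'(s)-e_i|\le\eta,\qquad\rho(x,c_{x,i}(s))\le L|s|^{h_i-\tau}.$$
- **(P2)** *$\rho(x,x')\ge|x-x'|^{h_j+\tau}/L$ whenever $x,x'\in\Omega$ and $x-x'\in\operatorname{span}(e_1,\dots,e_j)$.*

*Put $\lambda(r)=r^{-\tau}\log(1/r)$. Then there is an $h$-chart $z$ at $0$, built on the coordinates $x$, such that for $r\le r_1(h,D,L,\tau)$,*

$$x\in\Omega,\ \rho(0,x)\le r\ \Longrightarrow\ \|z(x)\|_h\le r\lambda(r)^\kappa,$$

$$\|z(x)\|_h\le r\ \Longrightarrow\ x\in\Omega,\ \rho(0,x)\le r\lambda(r)^\kappa .$$

*Proof.* Write $\lambda=\lambda(r)$. We write $a\lessapprox b$ if $a\le\lambda^Cb$ for $r\le r_1$, where $C$ depends only on $(h,D)$. The numbers $\tau_0$ and $r_1$ will be decreased finitely many times. The number $\eta$ is fixed in Step 3, in terms of $(h,D)$ alone.

Since $\lambda\to\infty$ as $r\to0$, multiplicative constants are absorbed by $\lessapprox$. For fixed $C$ and small $\tau_0$, we have $r\lambda^C\to0$ and $\lambda(r\lambda^{\pm C})\le\lambda^3$. So an estimate proved at radius $r$ can be applied at radius $r\lambda^{\pm C}$.

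From (P1), with $\tau\le h_1/2$,

$$\rho(x,c_{x,i}(s))\lessapprox r\,(|s|/r^{w_i})^{h_1/2}\qquad\text{for }|s|\le r^{w_i}.\tag{6}$$

From (P2), if $x,x'\in\Omega$ satisfy $\rho(0,x),\rho(0,x')\le r$, then

$$x-x'\in\operatorname{span}(e_1,\dots,e_j)\ \Longrightarrow\ |x-x'|\lessapprox r^{w_j}.\tag{7}$$

In particular $|x|\lessapprox r^{w_d}$, so all the short moves made below stay in $\Omega$. From now on, points are understood to lie in $\Omega$.

Group the indices into blocks of equal $h_j$. Number the blocks in increasing order of $h_j$, and let $b(j)$ be the number of the block containing $j$. We construct the coordinates from the last block to the first. The induction hypothesis is that, for a union $J$ of final blocks, the coordinates $z_J=(z_l)_{l\in J}$ have been constructed and satisfy

$$\rho(0,x)\le r\ \Longrightarrow\ |z_l(x)|\lessapprox r^{w_l},\qquad l\in J.\tag{8}$$

For the last block, $z_l=x_l$ works by (7). Note that $z_J$ is a bijective function of $x_J$. Put $\mu=D\lfloor h_d/h_1\rfloor$. Along each arc, every $z_l$ is a polynomial of degree at most $\mu$.

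**Step 1: lifting.** We show that

$$|y_l|\le r^{w_l}\ \ (l\in J)\ \Longrightarrow\ \text{there is $x$ with }z_J(x)=y\text{ and }\rho(0,x)\lessapprox r.\tag{9}$$

Start at $0$ and treat the blocks of $J$ from last to first. Suppose that $\rho(0,x)\lessapprox r$ and that $z_l(x)=y_l$ in all blocks after a block $I$. By (8), $|y_l-z_l(x)|\lessapprox r^{w_l}$ for $l\in I$.

Apply Lemma 2 with $\zeta$ the linear projection on the coordinates of $I$ and of the later blocks, and with the corresponding arcs as moves. Choose the target that adds $y_l-z_l(x)$ to $x_l$ for $l\in I$ and leaves the later coordinates unchanged.

Let $h_I=1/w_I$ be the exponent of $I$. The steps satisfy $|s_n|\lessapprox q^nr^{w_I}$, and each arc used has exponent at least $h_I-\tau$. The total $\rho$-length of the moves is thus $\lessapprox r$. At the limit point, $z_l=y_l$ in $I$ and in all later blocks. This proves (9).

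If $J=\{1,\dots,d\}$, then (8), (9) and the injectivity of $z$ prove the proposition. Otherwise, fix $j$ in the block just before $J$. It remains to construct $z_j$ satisfying (8).

**Step 2: boxes in which the arcs are almost parallel to the axes.** For a large constant $A$, and for $i,l\in J$, define

$$a_l=a_l(r)=r^{w_l}\lambda^{-Ab(l)},\qquad\zeta_l=z_l/a_l,\qquad\Phi_i(x,s)=c_{x,i}(sa_i),\quad|s|\le1 .$$

We claim that $A=A(h,D)$ can be chosen so that the following hold. Whenever $\rho(0,x)\le r$,

$$\rho(x,\Phi_i(x,s))\le|s|^{h_1/2}\,r/\lambda,\qquad\big|\partial_s\,\zeta(\Phi_i(x,s))-e_i\big|\le2d\eta.\tag{10}$$

Moreover,

$$\text{every }\xi\in[-1,1]^J\text{ equals }\zeta(x(\xi))\text{ for some point with }\rho(0,x(\xi))\le r/2.\tag{11}$$

The first bound in (10) follows from (6). Statement (11) follows from (9) at radius $r\lambda^{-Ah_1}$.

For the second bound in (10), let $\rho(0,x)\le2r$. By (6) and (8), the polynomial $s\mapsto z_l(c_{x,i}(s))$ is $\lessapprox r^{w_l}$ on $|s|\le r^{w_i}$. Markov's inequality for polynomials gives

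$$\big|\partial_s\,z_l(c_{x,i}(s))\big|\lessapprox r^{w_l-w_i}\qquad\text{for }|s|\le r^{w_i},\tag{12}$$

with a power of $\lambda$ that does not depend on $A$.

Write $z_l=x_l-\psi_l$, where $\psi_l$ depends only on the blocks after that of $l$. For $i$ in those blocks, the right side of (12) tends to zero, even after multiplication by the power of $\lambda$. Taking $s=0$ gives $|\nabla\psi_l(x)\cdot c'_{x,i}(0)|\le2\eta$. Hence $|\partial_i\psi_l|\le2\eta+\eta|\nabla\psi_l|$ for all these $i$. For small $\eta$, it follows that $|\nabla z_l|\le2$ on $\{\rho(0,\cdot)\le2r\}$.

Now let $\rho(0,x)\le r$, so that $\Phi_i(x,s)$ lies in this set. There are three cases for the derivative $\partial_s\zeta_l(\Phi_i(x,s))$.

- If $h_l<h_i$, (12) bounds it by $\lambda^{C-A}$, which tends to zero for $A>C$.
- If $h_l=h_i$, then $a_l=a_i$ and $\partial_iz_l=\mathbf 1\{i=l\}$. So it is within $2\eta$ of $\mathbf 1\{i=l\}$.
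- If $h_l>h_i$, it is bounded by $4a_i/a_l$, which tends to zero for small $\tau_0$.

This proves (10).

**Step 3: improvement of the polynomial approximation.** Let $\mathcal Q$ be the space of polynomials on $\mathbb R^J$ whose monomials have weight at most $w_j$. Let $w^+$ be the smallest weight of a monomial on $\mathbb R^J$ that exceeds $w_j$. Define

$$S_r=\{x:\rho(0,x)\le r,\ |z_l(x)|\le a_l(r)\text{ for }l\in J\},$$

$$\mathcal E(r)=\inf_{p\in\mathcal Q}\ \sup_{x\in S_r}|x_j-p(z_J(x))|.$$

The ratio $a_l(r)/r^{w_l}$ increases with $r$. Hence the sets $S_r$ increase, and $S_{4r}$ contains $\{\rho(0,\cdot)\le r,\ |\zeta|_\infty\le4\}$. Also $|\zeta_l|\le\theta^{w_l}$ on $S_{\theta r}$, for $0<\theta<1$.

Fix $p\in\mathcal Q$, and put

$$g(x)=x_j-p(z_J(x)),\qquad G=\sup_{S_{4r}}|g|,\qquad f(\xi)=g(x(\xi)).$$

Two points with the same $\zeta$ have the same $x_J$. By (7), if both lie within $\rho$-distance $r$ of $0$, their values of $g$ differ by at most some $\delta_r\lessapprox r^{w_j}$.

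Take $\xi\in[-1,1]^J$ with $\xi_i=0$, and take $|s|\le1$. By (10), the point $\Phi_i(x(\xi),s)$ has $\zeta$ within $2d\eta$ of $\xi+se_i$. Steer it to $\zeta=\xi+se_i$ by Lemma 2, using the moves $\Phi_l$, $l\in J$. We require $2d\eta\le1/(4d)$. The steps satisfy $\sum_n|s_n|\le8d^2\eta$.

By (10) and induction on $n$, every visited point $x^n$ satisfies $\rho(0,x^n)\le3r/4$ and $|\zeta(x^n)|_\infty\le2$. So the moves remain available, and each whole arc $\Phi_l(x^n,[-1,1])$ lies in $S_{4r}$. On that arc, $g$ is a polynomial of degree at most $\mu$ bounded by $G$. By Markov's inequality, step $n$ changes $g$ by at most $\mu^2G|s_n|$. Therefore

$$\big|f(\xi+se_i)-g(\Phi_i(x(\xi),s))\big|\le8d^2\mu^2\eta G+\delta_r .$$

The function $s\mapsto g(\Phi_i(x(\xi),s))$ is a polynomial of degree at most $\mu$. So $f$ is close to such a polynomial on every axis-parallel segment of the cube.

Let $\mathcal I_i$ denote Lagrange interpolation in the $i$-th variable at $\mu+1$ fixed nodes of $[-1,1]$. These operators are bounded in the supremum norm, and we have just shown that $\|f-\mathcal I_if\|_\infty\le C_0(\eta G+\delta_r)$. Here and below, $C_0$ denotes a constant depending only on $d$ and $\mu$. By telescoping, the polynomial $T=(\prod_{i\in J}\mathcal I_i)f$ satisfies

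$$\|f-T\|_\infty\le C_0(\eta G+\delta_r).$$

Since $|f|\le G$, the coefficients of $T$ are at most $C_0G$.

On $S_{\theta r}$, the monomials of $T$ of weight greater than $w_j$ contribute at most $C_0G\theta^{w^+}$. The remaining ones, as functions of $z_J$, form an element of $\mathcal Q$. Add this element to $p$, and take the infimum over $p$. We obtain

$$\mathcal E(\theta r)\le C_0(\eta+\theta^{w^+})\,\mathcal E(4r)+C_0\delta_r.$$

Choose $\theta$, and then $\eta$, so that $C_0(\eta+\theta^{w^+})\le\frac12(\theta/4)^{w_j}$. These choices involve only $(h,D)$, so one $\eta$ serves for all $j$.

The function $F(r)=\mathcal E(r)/r^{w_j}$ then satisfies

$$F(\theta r)\le\tfrac12F(4r)+\lambda(r)^C.$$

Iterate this from radii comparable to $r_1$, where $\mathcal E\le1$. Since $\lambda$ is decreasing, we get $\mathcal E(r)\lessapprox r^{w_j}$.

**Step 4: one polynomial for all scales.** For dyadic $r$, choose $p^r\in\mathcal Q$ with error $\lessapprox r^{w_j}$ on $S_r$. By (11), $z_J(S_r)$ is the whole box $\{|y_l|\le a_l\}$, and $|p^r-p^{2r}|\lessapprox r^{w_j}$ on it. Thus the coefficient of $y^\alpha$ in $p^r-p^{2r}$ is $\lessapprox r^{w_j-w\cdot\alpha}$. At the initial radius, the coefficients are bounded in terms of $(h,D,L,\tau)$.

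If $w\cdot\alpha<w_j$ and $\tau_0$ is small, the coefficient of $y^\alpha$ in $p^r$ converges as $r\to0$, with error $\lessapprox r^{w_j-w\cdot\alpha}$. If $w\cdot\alpha=w_j$, it is a sum of $O(\log(1/r))$ terms that are each $\lessapprox1$, so it is $\lessapprox1$.

Let $p_j$ be the polynomial formed by the limiting coefficients of weight less than $w_j$, and put $z_j=x_j-p_j(z_J)$. Then $|z_j|\lessapprox r^{w_j}$ on $S_r$. Taking $x=0$ gives $p_j(0)=0$.

Finally, (8) shows that $\{\rho(0,\cdot)\le r\}\subset S_{r\lambda^C}$ for some $C$. So $z_j$ satisfies (8), and the induction is complete. ∎

### 4.3 Proof of Theorem 1

Let $0<\gamma<h_1$, and take a basis whose regularities all exceed $\gamma$. Using (S1) and Lemma 2 in the coordinates of this basis, steer from $t$ to a nearby point $s$. This gives $\rho(t,s)=O(|s-t|^\gamma)$. Hence $H_v(t)\ge h_1$ for all $v$.

By (3), some canonical vector $e$ lies outside $P=\operatorname{span}\{v:H_v(t)>h_1\}$. Then $H_e(t)=h_1$, and (S2) gives $h_1>0$.

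We next check the hypotheses of Proposition 1, with $D=1$, for every small $\tau>0$.

In case (a), take a basis with $H_{v_j}(t)>h_j-\tau$, and use it for the coordinates. Then (S1) gives (P1) for some $L$. It suffices to check (P2) when $j$ is the last index of its block. If $\tau$ is smaller than the gaps between distinct exponents, (3) shows that $v_{j+1},\dots,v_d$ span $\operatorname{span}\{v:H_v(t)>h_j\}$. So Definition 3 applies with $E=\operatorname{span}(v_1,\dots,v_j)$ and $\gamma=h_j+\tau$, which gives (P2).

In case (b), use the metric $\rho'(s,s')=\rho(s,s')+|s-s'|^{h_2}$ and the exponents $(h_1,h_2,\dots,h_2)$. If $h_1=h_2$, take any basis with regularities above $h_1-\tau$; then (P2) is automatic. If $h_1<h_2$, take $v_1=e$, and independent $v_2,\dots,v_d$ with regularities above $h_2-\tau>h_1$. These last vectors span $P$. Condition (P1) follows from (S1). Condition (P2) follows from (S2) for $j=1$, and from the added term for $j\ge2$.

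The rest of the argument is the same in both cases, and we write it for $\rho$. Proposition 1 gives a chart $z^\tau$ such that, near $t$,

$$\rho(t,s)\le\|z^\tau(s)\|_h^{1-2\kappa\tau},\qquad\|z^\tau(s)\|_h\le\rho(t,s)^{1-2\kappa\tau}.\tag{13}$$

Let $\tau,\tau'\le\tau_1$. By (13), the polynomial $z_j^{\tau'}\circ(z^\tau)^{-1}$ is bounded by $\|y\|_h^{w_j(1-4\kappa\tau_1)}$ near $0$. So each of its monomials has weight at least $w_j(1-4\kappa\tau_1)$.

The set of weights is discrete. For $\tau_1$ small in terms of $h$, each monomial therefore has weight at least $w_j$. It follows that $\|z^{\tau'}\|_h\le C\|z^\tau\|_h$ near $t$, and the reverse bound holds by symmetry.

Hence $z=z^{\tau_1}$ satisfies (13), up to constants, for every small $\tau$. This proves the limit. ∎

### 4.4 Proof of Theorem 2

By (3), at most one line has regularity above $h_2$. If there is one, its regularity is $h_3$. So the flag case holds when $h_1=h_2$.

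Suppose that $h_1<h_2$, and take the chart of Theorem 1(b):

$$z=(x_1-p(x_2,x_3),\ x_2,\ x_3),\qquad\deg p<h_2/h_1,\qquad P=\{x_1=0\}.$$

The plane $P$ is spanned by directions of regularity above $h_1$. By (5), $p$ has no linear part. If $p=0$, then $H_v(t)\ge h_2$ on $P$, and we are again in the flag case.

Suppose that $p\ne0$, and let $p^{(k)}$ be its lowest non-zero homogeneous part. Then $2\le k<h_2/h_1$. We claim that $k=2$.

Assume that $k\ge3$, and take a unit vector $v\in P$ with $p^{(k)}(v)\neq0$. By (5), $H_v(t)=kh_1$. Choose $\varepsilon>0$, and then $\gamma<kh_1$, such that

$$k+2\varepsilon<h_2/h_1,\qquad k+2\varepsilon<(1+\varepsilon)\gamma/h_1.\tag{14}$$

The second inequality can be met because $k>2$.

For small $r$, put $a=r^{1+\varepsilon}$, and let $s_r$ be the point with $z(s_r)=(0,rv)$. Then $\rho'(t,s_r)=r^{h_2+o(1)}$. By (S1), there is $v'$ within a fixed small distance $\eta$ of $v$ such that $\rho'(s_r,s_r\pm av')\le2a^\gamma$. The triangle inequality and Theorem 1(b) give

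$$|z_1(s_r+\Delta v')|\le r^{h_2/h_1-o(1)}+r^{(1+\varepsilon)\gamma/h_1-o(1)},\qquad\Delta\in\{0,\pm a\}.$$

On the other hand, the second difference of these three values is $-a^2$ times a second derivative of $p$ along $v'$, taken at a point $rv+O(a)$. It therefore equals

$$-a^2r^{k-2}\{k(k-1)p^{(k)}(v)+O(\eta)+o(1)\}.$$

For small $\eta$, this has exact order $r^{k+2\varepsilon}$, contradicting (14). So $k=2$, and $2h_1<h_2$.

By (5), $H_v(t)$ takes only finitely many values below $h_2$. The definition of $h_2$ then provides two distinct lines of regularity at least $h_2$. They lie in $P$, and $p^{(2)}$ vanishes on both. A non-zero binary quadratic form vanishes on no third line, so $H_v(t)=2h_1$ on the rest of $P$. By (3), the two lines have regularities $h_2$ and $h_3$. This is the saddle case. It excludes the flag case, since $h_1<2h_1<h_2$.

For the converse, use $\sum_jB_j(t_j)$ and example (2). Stability of the first is immediate. For the second, (S2) is read from the formula following (2). For (S1), adjust the first coordinate of $v$ so that $v_1-t_3v_2-t_2v_3$ keeps its value when $t$ moves, and then normalise. ∎

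### 4.5 Proof of Theorem 3

**Covering by windows.** Fix a process in $\mathcal P$ and a point $t\in[0,1]^d$. In the coordinates $x=U(t)^{-1}(s-t)$, conditions (P1) and (P2) hold with $\tau=0$ and a constant depending only on the class. Let $z^t$ be the resulting chart.

Put $\bar\rho(s,t)=\rho(s,t)+|s-t|$. By Proposition 1, and by (P2) with $j=d$, there is $\kappa_1$ such that, uniformly for small $r$,

$$\{\bar\rho(t,\cdot)\le r\}\subset W_r(t):=\{\|z^t\|_h\le r\log^{\kappa}(1/r)\}\subset\{\bar\rho(t,\cdot)\le r\log^{\kappa_1}(1/r)\}.\tag{15}$$

Here $\kappa$ is the exponent of Proposition 1. The set $W_r(t)$ is a window of degree at most $h_d/h_1$.

The set $\{\|z^t\|_h\le r\}$ has volume $2^dr^Q|\det U(t)|$. By (15), every $\bar\rho$-ball of radius $r/2$ centred in $[0,1]^d$ has volume at least $r^Q\log^{-C}(1/r)$. So a maximal $r$-separated subset of $[0,1]^d$ has

$$K\le Cr^{-Q}\log^C(1/r)\tag{16}$$

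points. The windows $W_r$ at these points cover the cube.

**Upper bound.** We use the following result of Birgé and Massart (2001); see also Massart (2007, Theorem 4.2). Observe a vector $\beta$ in Gaussian white noise of variance $\sigma^2$. Consider countably many linear models $S$, with numbers $x_S>0$ satisfying $\sum_Se^{-x_S}\le1$. If

$$\mathrm{pen}(S)\ge2\sigma^2\big(\sqrt{\dim S}+\sqrt{2x_S}\big)^2,$$

then penalised least squares has quadratic risk at most

$$C\Big[\inf_S\{\mathrm{dist}^2(\beta,S)+\mathrm{pen}(S)\}+\sigma^2\Big].$$

The sets $\{P\ge0\}$ with $\deg P\le k$ have Vapnik–Chervonenkis dimension at most $\nu_k$ (Dudley (1978)). They therefore cut out at most $(M+1)^{\nu_k}$ subsets of the design. So lists of $K$ windows of degree $k$ produce at most $(M+1)^{2d\nu_kK}$ models, each of dimension at most $NK$. The numbers $x_S=3d\nu_kK\log(M+1)$ are thus admissible, and so is the penalty in (4).

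Apply the result conditionally on the $X^{(n)}$, and compare with the covering above. On the cell coming from $W_r(t)$, approximate $X^{(n)}$ by $X^{(n)}(t)$. By (15) and (16),

$$\mathcal R(\widehat X)\le C\Big\{r^2+\frac{r^{-Q}\log(M+1)}{M}\Big\}\log^C(1/r).$$

The choice $r=M^{-1/(2+Q)}$ gives the claim.

**Lower bound.** Let $\varepsilon=M^{-1/(2+Q)}$. Tile the cube by boxes with sides $1/\lceil\varepsilon^{-w_j}\rceil$. Let $\phi_k$ be the product of tent functions of height one on box $k$. With independent random signs $\xi_k$, take

$$X(t)=\sum_jB_j(t_j)+\varepsilon\sum_k\xi_k\phi_k(t).$$

The second sum is $h_j$-Hölder along $e_j$ with an absolute constant. The first sum gives the lower bound in Definition 5. So $X\in\mathcal P$ for large $L$, with $u_j=e_j$.

Reveal the fractional Brownian parts to the estimator. The sign $\xi_k^{(n)}$ then affects only the observations of surface $n$ in box $k$. With probability at least $2^{-d-1}$, a given design point has $\phi_k\ge2^{-d}$ in its own box and shares that box with at most $2M\varepsilon^Q=2\varepsilon^{-2}$ other points.

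On this event, the two values of the sign give Gaussian laws whose means are at distance at most $2\sqrt3$. The Bayes risk at that point is therefore at least $c\varepsilon^2$. ∎

### 4.6 Proof of Theorem 4

**(a)** We show by downward induction that $z^t_j=x_j$ for all $j$. Suppose that this holds in the blocks after that of $j$.

A monomial involving two distinct variables has weight at least $w_{d-1}+w_d\ge w_1\ge w_j$. Hence $p_j=\sum_lq_l(x_l)$, where $q_l(0)=0$ and $\deg q_l<w_j/w_l$.

Since $D=1$, the arcs through $t$ are the coordinate axes. Proposition 1 then gives

$$|q_l(s)|=|z_j^t(se_l)|\le C|s|^{w_j/w_l}\log^C(1/|s|),$$

which forces $q_l=0$. So $W_r(t)$ is a parallelepiped with edges along the $u_j(t)$.

Average the observations over $W_r(t_m)$. By (15), the squared bias is at most $r^2\log^C(1/r)$. By (16) at radius $r/2$, the cube splits into $K\le Cr^{-Q}\log^C(1/r)$ cells of $\bar\rho$-diameter at most $r$. The window of $t_m$ contains its cell, so $\sum_m1/n_m\le K$. The average variance is therefore at most $\sigma^2K/M$. Take $r=M^{-1/(2+Q)}$.

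**(b)** The hypothesis forces $d\ge3$. Put

$$F_1(t)=t_1-t_{d-1}t_d,\qquad F_l(t)=t_l\ \ (l\ge2),\qquad X(t)=\sum_lB_l(F_l(t)),$$

where the $B_l$ are independent with Hurst indices $h_l$.

Take $u_{d-1}=e_{d-1}+t_de_1$, $u_d=e_d+t_{d-1}e_1$, and $u_l=e_l$ otherwise. Along $u_j(t)$ only $F_j$ changes, which gives condition 1 of Definition 5. We also have $\nabla F(t)U(t)=\mathrm{Id}$. So for $s,s'$ near $t$ with $s-s'\in\operatorname{span}(u_1(t),\dots,u_j(t))$,

$$\sum_{l\le j}|F_l(s)-F_l(s')|\ge c|s-s'|.$$

This gives condition 2, and so $X\in\mathcal P$.

*A volume bound.* A convex subset of $\mathbb R^3$ on which $y_1-y_2y_3$ stays within $\delta$ of a constant has volume at most $C\delta^2$.

Indeed, by John's theorem the set contains an ellipsoid $y^0+R\,B(0,1)$ of comparable volume. The quadratic polynomial obtained by pulling back the function to the unit ball, and subtracting the constant, has coefficients $O(\delta)$. Call it $\chi$. A direct computation gives

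$$\det\begin{pmatrix}\nabla^2\chi&\nabla\chi\\ \nabla\chi^\top&0\end{pmatrix}=(\det R)^2.$$

The left side is $O(\delta^4)$ at the origin, which proves the bound.

Now condition on $t_m=t$. Let $W=W(t)\cap[0,1]^d$, let $V$ be its volume, and put

$$\delta_l=\sup_W|F_l-F_l(t)|,\qquad\varepsilon=\max_l\delta_l^{h_l}.$$

Slicing at fixed $t_2,\dots,t_{d-2}$ gives

$$V\le C\delta_1^2\prod_{l=2}^{d-2}\delta_l\le C\varepsilon^{Q'}.\tag{17}$$

*The variance.* The weights sum to one, so the noise contributes at least

$$\sigma^2\,\mathbb E(1/n_m)\ge\sigma^2/(1+MV).$$

In particular we may assume that $V>0$.

*The bias.* Take $l$ with $\delta_l^{h_l}=\varepsilon$. The inequality of Brudnyi and Ganzburg (1973) states that

$$\sup_W|P|\le(4d\,|W|/|E|)^2\sup_E|P|$$

for a convex body $W$, a measurable subset $E$, and a polynomial $P$ of degree at most two. Hence there is $\beta=\beta(d,\Gamma)>0$ such that

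$$E=\{s\in W:|F_l(s)-F_l(t)|\le\beta\delta_l\}$$

has volume at most $V/(8\Gamma)$.

Given $n_m$, the other design points in $W$ are uniform on $W$. With conditional probability at least $1/2$, at most $n_m/(4\Gamma)$ of them fall in $E$. If also $n_m\ge4\Gamma$, the total absolute weight on $E$, including that of $t$, is at most $1/2$.

Fix a smooth function $0\le\phi\le1$ supported on $[-1,1]$, with $\phi(0)=1$. For coefficients with $\sum_kc_k=0$, the spectral representation of $B_l$ and the Cauchy–Schwarz inequality give

$$\mathbb E\Big\{\sum_kc_kB_l(y_k)\Big\}^2=c\int\Big|\sum_kc_ke^{iy_k\xi}\Big|^2\frac{d\xi}{|\xi|^{1+2h_l}}\ \ge\ c'\delta^{2h_l}\Big\{\sum_kc_k\,\phi\Big(\frac{y_k-y}{\delta}\Big)\Big\}^2$$

for all $y\in\mathbb R$ and $\delta>0$.

Apply this to the weights minus the unit mass at $t$, with $y=F_l(t)$ and $\delta=\beta\delta_l$. On the event above, the last sum has modulus at least $1/2$. Since the $B_l$ are independent, the squared bias is at least $c\varepsilon^2$, which is at least $c'V^{2/Q'}$ by (17).

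If instead $n_m<4\Gamma$, the variance alone is at least $\sigma^2/(4\Gamma)\ge cV^{2/Q'}$, because $V\le1$.

In all cases, the risk at $t$ is at least

$$c\Big\{V^{2/Q'}+\frac1{1+MV}\Big\}\ge c'M^{-2/(2+Q')}.$$

Averaging over $t$ completes the proof. ∎
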